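# De-anonymizability of Social Networks: Through the Lens of a Single Count

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In seedless de-anonymization, an attacker matches two networks that were obtained from one hidden network by independent edge sampling and independent uniform relabeling. Miao, Wang, Fu and Lin showed that the largest expected number of correctly matched nodes is the maximum diagonal sum of a matrix built from bijective graph homomorphisms. Their proof applies Bayes' rule twice and then recombines the results by conditional independence and total probability. We replace these stages with one count. For each hidden network, the relabelings that explain the observation form a product set and all have the same probability, so the formula follows from the distributive law. The proof holds for every network size, every prior on the hidden network and all sampling rates in $[0,1]$, given an observation of positive probability. It uses no outside result. We also prove their orbit upper bound without the theorem on doubly stochastic matrices on which it relied.

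## 1 INTRODUCTION

Removing names from a social network does not make its users anonymous, since an attacker may compare its structure with that of a second network on the same users [2]. When no correct pair is known in advance, the task is called *seedless de-anonymization*. The largest expected number of users that an attacker can re-identify is the **de-anonymizability** of the two networks.

Miao, Wang, Fu and Lin [1] determined this quantity for networks $G_1,G_2$ that are independently sampled and relabeled copies of a hidden network $G$ with an arbitrary prior. Their main result ([1, Theorem 4.4], with Proposition 4.1 and Corollary 3.5) states that it is the maximum diagonal sum of

$$M=\sum_G P(G\mid\theta)\,C_GD_G^{T}.$$

Here $\theta$ is the observation, and $C_G,D_G$ are the averages of the permutation matrices of the bijective homomorphisms from $G_1,G_2$ to $G$.

The proof in [1] uncovers the hidden variables in stages. It finds the posterior of $G$, then the posterior of each relabeling given $G$, and then combines the two relabelings. Along the way, the homomorphism counts are multiplied into $P(G\mid\theta)$ and divided out again in $C_G$ and $D_G$. This cancellation suggests a question: *are the intermediate distributions needed at all?* We show that they are not.

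Our contributions are:

(1) We prove the main theorem of [1] from the probability of a single outcome and the distributive law (Theorem 4.2). The prior is arbitrary, and the sampling rate $1$ needs no separate treatment.

(2) We prove directly that, in the same model, the de-anonymizability is at most the number of automorphism orbits of either network (Corollary 4.3).

(3) We apply the same count to an auxiliary network with true labels, and to Erdős–Rényi priors with sampling rates below $1$ (Section 5).

The theorem and the orbit bound are due to [1], and the original proofs are elementary. Our gain is the removal of steps, which Section 4.2 lists. We do not treat the sampling algorithm or the random-graph orbit estimates of [1].

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the proof, Section 5 the case studies, and Section 6 concludes.

## 2 RELATED WORK

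### 2.1 De-anonymization Algorithms

Narayanan and Shmatikov [2] demonstrated structural attacks on real networks. Pedarsani and Grossglauser [3] studied the edge-sampling model with an Erdős–Rényi hidden network. Onaran, Garg and Erkip [4] derived the maximum a posteriori matching for stochastic block models by summing the joint probability of a hidden network and a permutation over hidden networks. Their calculation is the closest precedent for our method. We keep both relabelings and sum over them first, which requires no assumption on the prior.

### 2.2 De-anonymizability

The Bayesian view of graph alignment is standard. Piccioli et al. [5] use the matrix of posterior matching probabilities, and Vassaux and Massoulié [6] develop a general Bayesian framework for recovery thresholds. The only earlier proof known to us of the homomorphism formula for arbitrary priors is the one in [1] and its technical report. The probability of a given edge sample, which is our starting point, also appears there. Our product-set step is an instance of the rectangle argument familiar from communication complexity [7].

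### 2.3 Symmetry and De-anonymization

Cullina and Kiyavash [8] use automorphisms to show that exact recovery can be impossible. The bound by the number of orbits is [1, Corollary 4.10], where it is deduced from a theorem of Wang [9] on products of doubly stochastic matrices. Our proof keeps the observation of [1] that symmetric nodes give equal rows. It replaces Wang's theorem with a count of at most one expected success per orbit. A count of this kind for isomorphic trees appears in [10].

## 3 PRELIMINARY DEFINITION AND CONCEPT

### 3.1 De-anonymization Problem

Let $V=\{1,\dots,n\}$, and let $\Pi$ be the set of permutations of $V$. All graphs are simple and have node set $V$. We write $e(G)$ for the number of edges of $G$, and $f(G)$ for the image of $G$ under $f\in\Pi$.

Fix any probability distribution $P$ on graphs and any rates $s_1,s_2\in[0,1]$. The data are generated as follows.

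1. The underlying network $G$ is drawn from $P$.
2. For $t=1,2$, the sample $S_t$ keeps each edge of $G$ with probability $s_t$. All these choices are independent.
3. Permutations $f_0,h_0$ are drawn uniformly from $\Pi$, independently of each other and of $(G,S_1,S_2)$.

The attacker sees $f_0^{-1}(S_1)$ and $h_0^{-1}(S_2)$. Fix graphs $G_1,G_2$ with $m_1,m_2$ edges, and let $\theta$ be the event that these are the two graphs seen. We assume $\Pr(\theta)>0$.

Node $i$ of $G_1$ is user $f_0(i)$, and node $j$ of $G_2$ is user $h_0(j)$. The true mapping from $G_1$ to $G_2$ is therefore $\sigma_0=h_0^{-1}\circ f_0$.

This is the model used in Propositions 4.1 and 4.2 of [1], where both relabelings are unknown. Section 5.1 treats the variant in which $h_0$ is the identity.

### 3.2 De-anonymizability

**Definition 3.1 (De-anonymizability).** For a guess $\sigma\in\Pi$, let

$$E_\sigma=\mathbb E\big[\,|\{i:\sigma(i)=\sigma_0(i)\}|\ \big|\ \theta\,\big].$$

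The de-anonymizability is $E^*=\max_{\sigma\in\Pi}E_\sigma$.

### 3.3 Symmetry

**Definition 3.2 (Matching probability matrix).** The $n\times n$ matrix $M$ has entries $M_{ij}=\Pr(\sigma_0(i)=j\mid\theta)$.

For $f\in\Pi$, let $Q_f$ be the matrix with entries $(Q_f)_{ik}=\mathbb 1\{f(i)=k\}$. Then $(Q_fQ_h^T)_{ij}=\mathbb 1\{f(i)=h(j)\}$, so Definition 3.2 says that

$$M=\mathbb E\big[\,Q_{f_0}Q_{h_0}^T\ \big|\ \theta\,\big].\tag{1}$$

## 4 DE-ANONYMIZABILITY IN GENERAL GRAPHS

### 4.1 Main Result

The bijective homomorphisms from $G_1$ and $G_2$ to a graph $G$ form the sets

$$F_G=\{f\in\Pi:f(G_1)\subseteq G\},\qquad H_G=\{h\in\Pi:h(G_2)\subseteq G\}.$$

Call $G$ *feasible* if both sets are nonempty. In this section, sums over $G$ run over feasible graphs.

**Definition 4.1 (Homomorphism transition matrices and weight).** For feasible $G$, let

$$C_G=\frac1{|F_G|}\sum_{f\in F_G}Q_f,\qquad D_G=\frac1{|H_G|}\sum_{h\in H_G}Q_h,$$

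and, with the convention $0^0=1$,

$$w(G)=\frac{P(G)}{(n!)^2}\prod_{t=1}^2 s_t^{m_t}(1-s_t)^{e(G)-m_t}.$$

**Theorem 4.2 (Miao, Wang, Fu and Lin).** *In the model of Section 3.1, let $Z=\sum_G w(G)|F_G||H_G|$. The posterior of the underlying network is supported on feasible graphs, where it equals*

$$P(G\mid\theta)=\frac{w(G)\,|F_G|\,|H_G|}{Z}.\tag{2}$$

*Moreover,*

$$M=\sum_G P(G\mid\theta)\,C_GD_G^T\qquad\text{and}\qquad E^*=\max_{\sigma\in\Pi}\sum_{i=1}^nM_{i\sigma(i)}.\tag{3}$$

*Proof.* Fix the underlying network $G$ and the relabelings $f,h$. The event $\theta$ then occurs exactly when $S_1=f(G_1)$ and $S_2=h(G_2)$. Samples are subgraphs of $G$, so the outcomes in $\theta$ correspond one-to-one to the triples

$$(G,f,h)\quad\text{with}\quad(f,h)\in F_G\times H_G.$$

In such an outcome, sample $t$ keeps $m_t$ specified edges of $G$ and drops the others. Its probability is therefore $w(G)$, whatever $f$ and $h$ are. Adding these probabilities gives $\Pr(\theta)=Z$ and (2). By (1) and the distributive law,

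$$M=\sum_G\frac{w(G)}Z\sum_{f\in F_G}\sum_{h\in H_G}Q_fQ_h^T=\sum_G\frac{w(G)|F_G||H_G|}Z\,C_GD_G^T.$$

Finally, $E_\sigma=\sum_iM_{i\sigma(i)}$ by linearity of expectation. Maximizing over $\sigma$ completes the proof. □

### 4.2 Comparison with the Original Proof

Suppose $s_1,s_2<1$, and put $q=(1-s_1)(1-s_2)$. Then

$$w(G)=\kappa\,P(G)\,q^{e(G)},\tag{4}$$

where $\kappa$ does not depend on $G$ and is positive because $Z>0$. So (2) is the posterior of [1, Proposition 4.1], with the normalizing sum there read as a divisor. If a rate equals $1$ and some edge is observed, that expression becomes $0/0$, while (2) remains valid.

Both proofs use the probability of an edge sample and linearity of expectation. The remaining steps compare as follows.

| Step in [1] | In the proof above |
|---|---|
| Bayes' rule for $G$, using the likelihoods of $G_1$ and $G_2$ (Proposition 4.1) | Not an input; (2) is read off the list of outcomes |
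| Bayes' rule for each relabeling given $G$ (Proposition 4.2) | Not needed |
| Independence of $f_0,h_0$ given both $G$ and the observation (step (1) in Theorem 4.4) | Not needed |
| Summation over the intermediate node, then total probability over $G$ (Theorem 4.4) | One application of the distributive law |

The two omitted facts follow from our list of outcomes. Given $G$ and $\theta$, the pair $(f_0,h_0)$ is uniform on $F_G\times H_G$, so its coordinates are uniform and independent.

### 4.3 An Upper Bound of De-anonymizability

Let $\operatorname{orb}(G_t)$ be the number of orbits of the automorphism group of $G_t$ on $V$.

**Corollary 4.3.** *In the model of Section 3.1,*

$$E^*\le\min\{\operatorname{orb}(G_1),\operatorname{orb}(G_2)\},$$

*with equality if $s_1=s_2=1$.*

*Proof.* If $a$ is an automorphism of $G_1$, then $f\mapsto f\circ a$ permutes $F_G$. Hence rows $i$ and $a(i)$ agree in every $C_G$, and by (3) they agree in $M$. For an orbit $O$, a node $i_0\in O$ and any guess $\sigma$, it follows that

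$$\sum_{i\in O}M_{i\sigma(i)}=\sum_{i\in O}M_{i_0\sigma(i)}=\Pr\big(\sigma_0(i_0)\in\sigma(O)\mid\theta\big)\le1.\tag{5}$$

Summing over orbits gives $E^*\le\operatorname{orb}(G_1)$. Exchanging the two networks transposes $M$ and gives the other bound.

If $s_1=s_2=1$, then given $\theta$ the mapping $\sigma_0$ is almost surely an isomorphism from $G_1$ to $G_2$. Take $\sigma$ to be any such isomorphism. Then $\sigma^{-1}\circ\sigma_0$ is an automorphism of $G_1$, so (5) is an equality for every orbit. □

## 5 TWO CASE STUDIES

### 5.1 Auxiliary Network with True Labels

Suppose now that $h_0$ is the identity, so that the nodes of $G_2$ carry the users' true labels. Let $M'$ be the matching probability matrix in this variant, for an observation of positive probability.

**Proposition 5.1.** *With both sums taken over feasible $G\supseteq G_2$,*

$$M'=\frac{\sum_G w(G)|F_G|\,C_G}{\sum_G w(G)|F_G|},$$

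*and the de-anonymizability is the maximum diagonal sum of $M'$. If $P$ gives isomorphic graphs equal probability, then $M'=M$.*

*Proof.* The outcomes that produce the observation are now the triples $(G,f,\mathrm{id})$ with $G\supseteq G_2$ and $f\in F_G$. Each has probability $n!\,w(G)$. Averaging $Q_f$ gives the formula, and linearity of expectation gives the de-anonymizability.

Suppose $P$ gives isomorphic graphs equal probability. For each fixed $h$, the map

$$(G,f,h)\mapsto(h^{-1}(G),\,h^{-1}\circ f,\,\mathrm{id})$$

is a bijection from the triples of Theorem 4.2 with last entry $h$ onto the triples just listed. It preserves both $w$ and the true mapping. Thus $\sigma_0$ has the same posterior in the two models. □

The last assertion needs its hypothesis. Let $P$ be concentrated on the path with edges $\{1,2\},\{2,3\}$, and let $s_1=1$ and $s_2=0$. With true labels, the attacker knows which user is the center, and the de-anonymizability is $2$. With $h_0$ uniform, it is $1$.

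### 5.2 Erdős–Rényi Model as Underlying Network

We return to the model of Section 3.1. For $\pi\in\Pi$, let $u(\pi)=e(\pi(G_1)\cup G_2)$. Summing over $G$ before the relabelings gives the following formula. This is the calculation of [4, proof of Theorem 1] for one community and two sampling rates.

**Proposition 5.2.** *Let $P$ be the law of $G(n,p)$ with $0<p<1$, and let $s_1,s_2<1$. Put $q=(1-s_1)(1-s_2)$ and $\rho=pq/(1-p+pq)$. Then*

$$M=\frac{\sum_{\pi\in\Pi}\rho^{u(\pi)}Q_\pi}{\sum_{\pi\in\Pi}\rho^{u(\pi)}}.$$

*Proof.* Each $\pi$ equals $h^{-1}\circ f$ for exactly $n!$ pairs $(f,h)$. For such a pair, the triple $(G,f,h)$ is on our list exactly when $G$ contains $f(G_1)\cup h(G_2)$, which has $u(\pi)$ edges. The other pairs of nodes are unconstrained. By (4), the sum of $w(G)$ over these graphs is

$$\kappa\,(pq)^{u(\pi)}(1-p+pq)^{\binom n2-u(\pi)}.$$

Hence $\Pr(\sigma_0=\pi\mid\theta)$ is proportional to $\rho^{u(\pi)}$. □

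For $p=1/2$ the prior is uniform and $\rho=q/(1+q)$. This is [1, Theorem 5.2], again with the normalizing sum read as a divisor.

## 6 CONCLUSIONS

Under independent edge sampling and independent uniform relabeling, the outcomes that explain an observation form one product set of constant weight for each underlying network. This fact yields the de-anonymizability formula of [1] for every prior, and the orbit bound follows in a few lines.

The formula still involves exponentially many terms, and we give no faster way to evaluate it. Once $M$ is known, however, the maximization in (3) is a linear assignment problem. Although [1, Section 6] describes this last step as NP-complete, the Hungarian method [11] solves it in polynomial time.
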